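# A sharp criterion for almost perfect matching, and the average Bayes accuracy it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $k$ independent stimulus–response pairs from a known joint density $p(x,y)$, which may depend on $k$, and shuffle the responses. We determine exactly when all but $o(k)$ of the pairs can be recovered as $k\to\infty$. This is possible if and only if, after a vanishing amount of probability is discarded, the squared singular values of the kernel $\sqrt{p(x,y)}$ satisfy $k\lambda_1\le 1$ and $k\sum_m\lambda_m^2\to0$. Nothing else is assumed about $p$. It follows that almost perfect matching requires a $k$-class average Bayes accuracy of at least $1-1/e-o(1)$, and this constant is attained.

## 1 Introduction

Let a stimulus $X$ and a response $Y$ have joint density $p(x,y)$ with respect to a product of $\sigma$-finite measures. Write

$$r(x,y)=\frac{p(x,y)}{p(x)p(y)},$$

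so that the mutual information is $\mathrm I[p]=\mathbf E\log r(X,Y)$.

Given response densities $p_1,\dots,p_k$, the Bayes accuracy of assigning one response to its stimulus is

$$\mathrm{BA}=\frac1k\int\max_i p_i(y)\,dy.$$

Taking $p_i=p(\cdot|X_i)$ for iid stimuli $X_1,\dots,X_k$ and averaging gives the *average Bayes accuracy* $\mathrm{ABA}_k[p]$. The largest value of $\mathrm{ABA}_k$ compatible with a given mutual information is found in [Zheng and Benjamini 2016].

An experiment with $k$ stimuli produces $k$ responses, and a decoder that sees all of them can also reason by elimination. Let $\pi$ be a uniform permutation of $[k]=\{1,\dots,k\}$. Given $\pi$, draw $Y_j\sim p_{\pi(j)}$ independently. The *matching accuracy* is

$$\mathrm{MA}=\sup_f\frac1k\sum_{j=1}^k\Pr[f_j(Y_1,\dots,Y_k)=\pi(j)].$$

Its average over iid stimuli is denoted $\mathrm{AMA}_k[p]$. We do not require $f$ to output a permutation, since doing so would at most double the error. Matching accuracy has the following explicit form.

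**Theorem 1.1** *Let $Q_i$ be the joint density of the responses to the $k-1$ stimuli other than $i$, listed in uniformly random order. Then*

$$\mathrm{MA}=\frac1k\iint\max_i\,p_i(y)Q_i(\mathbf y)\,dy\,d\mathbf y.$$

**Proof.** The coordinates of $f$ can be optimized separately, and by symmetry they have the same optimal value. The joint density of $(\pi(1),Y_1,(Y_2,\dots,Y_k))$ is $p_i(y)Q_i(\mathbf y)/k$. The best $f_1$ maximizes this over $i$. □

## 2 Problem formulation

All distributions may depend on $k$, and limits are taken as $k\to\infty$. A sequence of joint densities is *matchable* if $\mathrm{AMA}_k\to1$. A sequence of families $(p_1,\dots,p_k)$ is *matchable* if $\mathrm{MA}\to1$.

Two examples show that mutual information and average Bayes accuracy cannot decide matchability.

* *Copy channel.* $X=Y$ is uniform on $k$ points.
* *List channel.* $X$ is uniform on $N=k^3$ points. The response $Y$ is a set that contains $X$, and contains each other point independently with probability $1/k$.

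Both have $\mathrm I=\log k+o(1)$, and both have $\mathrm{ABA}_m\to(1-e^{-t})/t$ when $m/k\to t>0$. The copy channel is not matchable, because a constant fraction of its stimuli coincide with other stimuli. We will see that the list channel is matchable.

The closest earlier result concerns the planted matching model with independent edge weights. Here a response is a vector of $k$ weights, and

$$p_i(y)=f_1(y_i)\prod_{l\ne i}f_0(y_l).\tag{1}$$

The threshold $k(\int\sqrt{f_0f_1})^2=1$ was predicted in [Moharrami, Moore and Xu 2021] for exponential weights and in [Semerjian, Sicuro and Zdeborová 2020] more generally. It was proved in [Ding, Wu, Xu and Yang 2023]. The converse there treats a sparse and a dense scaling regime, and it uses the independence of the weights.

For a general joint density the weights $r(X_i,Y_j)$ are dependent, and the problem is known as database alignment. The kernel $\sqrt{p(x,y)}$ was introduced in [Cullina, Mittal and Kiyavash 2018], where its Schatten 4-norm gives a condition for recovery with no errors at all. For almost perfect recovery, the first-order threshold $\mathrm I\approx\log k$ is known for long records with iid entries [Shirani, Garg and Erkip 2019] and for Gaussian records [Dai, Cullina and Kiyavash 2019]. Gaussian point clouds are studied further in [Kunisky and Niles-Weed 2022] and [Wang, Wu, Xu and Yolou 2022]. A family with $\mathrm{BA}=3/4$ and $\mathrm{MA}=7/8$ appears in [Carey et al. 2023].

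Our goal is a necessary and sufficient condition that holds for every sequence of densities, including the critical case. We do not determine rates of convergence, or the limiting accuracy when the condition fails.

### 2.1 Notation

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ of an operator are the operator, Frobenius and Schatten 4-norms. We write $C_K$ for a constant depending only on $K$.

A *truncation* of $(p_1,\dots,p_k)$ is a family $g$ with $0\le g_i\le p_i$. Its *loss* is $\frac1k\sum_i\int(p_i-g_i)$. Its *affinity matrix* is

$$B_{il}=\int\sqrt{g_ig_l}\quad(i\neq l),\qquad B_{ii}=0.$$

A truncation of a joint density is a function $0\le\tilde p\le p$, with loss $1-\iint\tilde p$. Let $S:L^2(dy)\to L^2(dx)$ have kernel $\sqrt{\tilde p(x,y)}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $SS^*$. They are also the eigenvalues, on $L^2(p(x)dx)$, of the kernel

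$$b(x,x')=\int\sqrt{\tilde p(y|x)\,\tilde p(y|x')}\,dy,\qquad \tilde p(y|x)=\tilde p(x,y)/p(x).$$

In particular $\sum_m\lambda_m^2=\|S\|_4^4=\mathbf E\,b(X_1,X_2)^2$.

We use two standard facts.

* *Schur's test.* If a symmetric nonnegative kernel $R$ satisfies $R\psi\le c\psi$ for a positive, finite function $\psi$, then $\|R\|\le c$.
* *Le Cam's inequality.* A superposition of independent random points, present with probabilities $a_j$, is within total variation distance $\sum a_j^2$ of the Poisson process with the same intensity.

## 3 Theory

We prove the criterion for random stimuli and for fixed stimuli.

**Theorem 3.1** *A sequence of joint densities is matchable if and only if it has truncations with loss tending to zero such that*

$$k\lambda_1\le1\qquad\text{and}\qquad k\sum_m\lambda_m^2\to0.$$

*The truncation can then be taken of the form $c\,p(x,y)\,1\{x\in A,\ r(x,y)\ge\eta k\}$, where $c$, $A$ and $\eta$ depend on $k$.*

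**Theorem 3.2** *A sequence of families $(p_1,\dots,p_k)$ is matchable if and only if it has truncations with loss tending to zero such that*

$$\|B\|\le1\qquad\text{and}\qquad\|B\|_F^2=o(k).$$

Informally, the first condition rules out long cycles of plausible reassignments, and the second rules out short ones.

**Corollary 3.3**

*(a) If a sequence of joint densities is matchable and $m/k\to t\in(0,\infty)$, then*

$$\liminf\mathrm{ABA}_m\ge\frac{1-e^{-t}}t.$$

*In particular $\liminf\mathrm{ABA}_k\ge1-1/e$.*

*(b) For a matchable sequence and every $t>0$,*

$$\liminf\mathbf E\max\{\log r(X,Y)-\log k,\,-t\}\ge0.$$

*Hence $\mathrm I\ge\log k-o(1)$, provided the negative part of $\log(r/k)$ is uniformly integrable.*

*(c) A matchable sequence of families has $\liminf\mathrm{BA}\ge1/2$.*

*All three bounds are attained. The list channel attains (a) and (b) for every $t$.*

**Corollary 3.4**

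*(a) For arbitrary sequences of densities $f_0,f_1$, the model (1) is matchable if and only if there are $0\le\tilde f\le f_1$ with $\int\tilde f\to1$ and $k(\int\sqrt{\tilde ff_0})^2\le1$.*

*(b) Let $(X,Y)$ be a nondegenerate Gaussian pair, in any dimensions, with canonical correlations $c_m$. Put $V=\sum c_m^2$. The sequence is matchable if and only if $(\mathrm I-\log k)/\sqrt{1+V}\to\infty$.*

We first reduce to families in which each response has boundedly many candidates, and approximate these locally by a branching process. Necessity then comes from a counting argument on the posterior, and sufficiency from a maximum-weight matching.

### 3.1 Reduction

For a truncation $g$, call $T(y)=\{i:g_i(y)>0\}$ the *list* of $y$. Say that $g$ is *$K$-bounded* if, for every $y$, we have $|T(y)|\le K$ and $g_i(y)\le Kg_l(y)$ for all $i,l\in T(y)$. In that case the row sums of $B$ are at most $C_K$.

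**Lemma 3.5** *Let $g$ be a truncation of $(p_1,\dots,p_k)$.*

*(a) If $g$ is $K$-bounded, there is a $K$-bounded family of probability densities with the same affinity matrix, whose matching accuracy is at least that of $(p_1,\dots,p_k)$.*

*(b) If $\|B\|\le1$, then for each $K\ge1$ there is a $K$-bounded $g'\le g$ whose loss exceeds that of $g$ by at most $2/\sqrt K$.*

**Proof.** (a) Add $k$ new response symbols, and let stimulus $i$ emit the $i$th one with probability $1-\int g_i$. The original response can be simulated by replacing that symbol with a draw from the density proportional to $p_i-g_i$.

(b) Put $s=\sum_i\sqrt{g_i}$. Then $\int s^2\le k+\mathbf 1^TB\mathbf 1\le2k$. Set $g_i'=g_i1\{\sqrt{g_i}\ge s/\sqrt K\}$. This family is $K$-bounded, and the total mass removed is at most $\int s^2/\sqrt K$. □

**Lemma 3.6** *Let $R$ be a symmetric nonnegative kernel on a probability space, and let $0<\epsilon\le1$. Suppose $\langle f,Rf\rangle\le\|f\|^2+\epsilon$ for all $0\le f\le1$. Then there is a set $A$ of probability at least $1-3\sqrt\epsilon$ with $\|1_AR1_A\|\le1+\sqrt\epsilon$.*

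**Proof.** Monotone iteration from zero gives a solution of

$$f=\min\{1,\ \epsilon+Rf/(1+\sqrt\epsilon)\}.$$

Let $A=\{f<1\}$. On $A$ we have $f>0$ and $Rf\le(1+\sqrt\epsilon)f$, so Schur's test gives the norm bound. Also

$$(1+\sqrt\epsilon)\|f\|^2\le2\epsilon+\langle f,Rf\rangle\le3\epsilon+\|f\|^2.$$

Hence $\Pr(A^c)\le\|f\|^2\le3\sqrt\epsilon$. □

A $K$-bounded truncation defines a random directed graph on $[k]$. Draw $Y_j\sim p_j$ independently, and declare $j$ *lost* with probability $1-g_j(Y_j)/p_j(Y_j)$. If $j$ is not lost, draw an arc $j\to l$ for each $l\in T(Y_j)\setminus\{j\}$, with weight

$$w_{jl}=\log\frac{g_l(Y_j)}{g_j(Y_j)}\in[-\log K,\log K].$$

Whenever $j,u,v\in T(y)$ we have $g_j(y)\le K\sqrt{g_u(y)g_v(y)}$. Therefore, for $u\ne v$,

$$\sum_j\Pr[j\text{ is not lost and }u,v\in T(Y_j)]\le K^2B_{uv}.\tag{2}$$

Let $\nu_{lj}(dw)$ be the probability that the arc $j\to l$ is present with weight in $dw$. The measure $e^{w/2}\nu_{lj}(dw)$ is the image of $\sqrt{g_jg_l}\,dy$. It has mass $B_{lj}$, and it is unchanged under $(l,j,w)\mapsto(j,l,-w)$.

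The *Poisson tree* is the following branching process. Each vertex has a type $l$ and a height $h$. Its children have types $j$ and heights $h+w$, where the pairs $(j,w)$ form a Poisson process of intensity $\nu_{lj}(dw)$. The mean operator is

$$(\mathcal M\phi)(l,h)=\sum_j\int\phi(j,h+w)\,\nu_{lj}(dw).$$

Let $\mu$ be the product of the uniform law on $[k]$ with $e^{-h}dh$. The substitution $\phi=e^{h/2}f$ turns $\mathcal M$ into a matrix of convolutions on $L^2(dh)$, by measures of mass $B_{lj}$. The symmetry above and Minkowski's inequality then show that

$$\mathcal M\text{ is self-adjoint on }L^2(\mu),\qquad\|\mathcal M\|\le\|B\|.\tag{3}$$

Such multitype processes are used for inhomogeneous random graphs in [Bollobás, Janson and Riordan 2007].

The *depth-$D$ neighborhood* of a vertex consists of all arcs that lie on walks of at most $D$ arcs ending at that vertex.

**Lemma 3.7** *Fix $K$ and $D$. Let $g$ be $K$-bounded with $\|B\|_F^2=o(k)$. Then the depth-$D$ neighborhood of a uniform vertex can be coupled to equal the first $D$ generations of the Poisson tree with that root type, with probability tending to one. The expected size of these generations is bounded.*

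**Proof.** Choose $\beta\to0$ so slowly that only $o(k)$ types $l$ are *heavy*, meaning that $\max_jB_{lj}>\beta$. The matrix $\nu_{lj}(\mathbb R)$ has bounded row and column sums. So the first $D$ generations have bounded expected size, and they contain a heavy vertex with probability $o(1)$. It therefore suffices to couple the two explorations for as long as boundedly many vertices have been reached and none is heavy.

Mark the root and the heads of its outgoing arcs. Process vertices in breadth-first order. To process $u$, find all unreached $j$ with an arc to $u$, reveal their responses, and mark the members of their lists. Call the step *bad* if some vertex other than $u$ lies in two of the new lists, or lies in a new list and was already marked. If no step is bad, the explored arcs form a tree and no other arc enters a processed vertex.

Given the past, the unreached responses are independent. Each is conditioned on sending no arc to a processed vertex, an event of probability $1-O(\beta)$. By (2), the step is bad with probability

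$$O\Big(\sum_{v\text{ marked}}B_{uv}+\sum_vB_{uv}^2\Big)=O(\beta).$$

Also by (2), the conditioning changes the intensity of the arcs into $u$ by $O(\beta)$ in total variation. Each arc has probability $O(\beta)$ and their expected number is bounded. Le Cam's inequality couples them to the Poisson offspring with failure probability $O(\beta)$. □

### 3.2 Necessity

**Proposition 3.8** *Fix $K$. Suppose $\mathrm{MA}\to1$, and let $g$ be any $K$-bounded truncation. Then $\|B\|_F^2=o(k)$, and*

$$\max_{f\in[0,1]^k}\big(f^TBf-|f|^2\big)=o(k).\tag{4}$$

By Lemma 3.5(a), we may assume throughout this subsection that $g_i=p_i$. Put $\delta=1-\mathrm{MA}$ and $\epsilon=\sqrt\delta+1/k$. We take $k$ large enough that $\epsilon<1$.

Let $Q_{il}$ be the density of the shuffled responses to all stimuli except $i$ and $l$, with $Q_{ii}=0$. Define the overlap $O_{il}=\int\min(Q_i,Q_l)$. Comparing such leave-one-out laws is a device from compound decision theory [Hannan and Robbins 1955], [Han and Niles-Weed 2024].

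We study the *hole experiment*. Choose a uniform injection $\sigma:[k-1]\to[k]$, and draw $y_j\sim g_{\sigma(j)}$. The stimulus $Z$ missed by $\sigma$ is the *hole*. Given $\mathbf y$, it equals $i$ with probability proportional to $Q_i(\mathbf y)$. The responses define the graph of Section 3.1, without the arcs leaving $Z$.

For a response $j$, let $\mathbf y^{-j}$ denote the other responses, and put

$$N_{il}=g_i(y_j)\,g_l(y_j)\,Q_{il}(\mathbf y^{-j}).$$

Conditioning on the stimulus that produced $y_j$ gives

$$(k-1)\,g_i(y_j)\,Q_i(\mathbf y)=\sum_lN_{il}.\tag{5}$$

Say that response $j$ is *pinned* to $\{u,v\}$ if $N_{uv}>0$ and $N_{il}\le\epsilon N_{uv}$ for every other unordered pair. This property depends only on $\mathbf y$, and the pair is unique.

The proof runs as follows. A small error forces the responses near the hole to be pinned, so they behave like edges of a graph. A graph whose edges can be assigned to distinct endpoints cannot branch much. The Poisson tree must therefore die out. We use five lemmas.

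**Lemma 3.9** *We have $\sum_{i,l}B_{il}O_{il}\le C_Kk\delta$ and $\|B\|_F^2\le C_Kk\delta$.*

**Lemma 3.10** *For all $u,v,i,l$, the following holds pointwise:*

$$Q_{uv}Q_{il}\le Q_{ui}Q_{vl}+Q_{vi}Q_{ul}.$$

**Lemma 3.11** *Fix $D$. With probability tending to one, for every arc $v\to u$ in the depth-$D$ neighborhood of $Z$, the response to $v$ is pinned to $\{u,v\}$.*

**Lemma 3.12** *Call a vertex a $D$-branch point if it is the start of three otherwise disjoint paths of $D$ edges each. A connected multigraph with $n$ vertices and at most $n$ edges has at most $n/D$ such points.*

**Lemma 3.13** *Delete from the Poisson tree every vertex with height outside $[0,H)$, together with its descendants. Let $\rho(l,h)$ be the probability that the remaining tree with root $(l,h)$ is infinite. If $\int\rho\,d\mu\to0$ for every fixed $H$, then (4) holds.*

Lemma 3.10 is a standard switching inequality, of the kind used in [Jerrum, Sinclair and Vigoda 2004]. Lemma 3.12 is a finite form of the counting argument of [Burton and Keane 1989]. Restricting heights to a bounded band is familiar from nonunimodular percolation [Timár 2006].

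**Proof of Lemma 3.9.** By Theorem 1.1,

$$k\delta=\iint\Big(\sum_ig_iQ_i-\max_ig_iQ_i\Big).$$

For distinct $i,l\in T(y)$, the integrand is at least

$$\min(g_iQ_i,g_lQ_l)\ge K^{-1/2}\sqrt{g_ig_l}\,\min(Q_i,Q_l).$$

There are at most $K^2$ such pairs, which proves the first bound.

The laws $Q_i$ and $Q_l$ are obtained from $Q_{il}$ by inserting a response to $l$ or to $i$, respectively. Hence $O_{il}\ge\int\min(g_i,g_l)\ge K^{-1/2}B_{il}$, which proves the second bound. □

**Proof of Lemma 3.10.** The claim is immediate unless the four indices are distinct. Up to a common constant, the left side sums the products of the weights of two assignments of responses to stimuli. The first assignment misses $\{u,v\}$ and the second misses $\{i,l\}$.

Superimpose the two assignments. The alternating path that starts at $i$ ends at $u$ or at $v$. Exchange the assignments along this path. The result is a term of one of the two products on the right, with the same weight. The superposition is unchanged, so the operation is injective. □

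**Proof of Lemma 3.11.** We first count arcs into the hole whose response is not pinned as claimed. Suppose $Z=u$, and the response $y$ to $v$ lists $u$. The other responses have law $Q_{uv}$.

If $y$ is not pinned to $\{u,v\}$, then some other pair in $T(y)$ has $Q_{il}>\epsilon K^{-2}Q_{uv}$. Put $\epsilon'=\epsilon/(2K^2)$. Applying Lemma 3.10 if that pair is disjoint from $\{u,v\}$, we find $l\in T(y)\setminus\{u,v\}$ with

$$\max(Q_{ul},Q_{vl})\ge\epsilon'Q_{uv}.$$

Inserting a fresh response to $u$ maps $Q_{uv}$ to $Q_v$ and $Q_{ul}$ to $Q_l$, and can only increase overlap. So

$$\Pr_{Q_{uv}}[Q_{ul}\ge\epsilon'Q_{uv}]\le\frac1{\epsilon'}\int\min(Q_{uv},Q_{ul})\le\frac{O_{vl}}{\epsilon'}.$$

The same holds with $u$ and $v$ exchanged. The expected number of exceptional arcs into the hole is therefore at most

$$\frac1{k\epsilon'}\int\sum_{\substack{u,v,l\in T(y)\\ \text{distinct}}}g_v(y)(O_{vl}+O_{ul})\,dy\le\frac{C_K}{k\epsilon}\sum_{i,l}B_{il}O_{il}\le C_K\sqrt\delta.\tag{6}$$

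Next we move the hole. Let the *degree* of a stimulus be the number of responses that list it. This depends only on $\mathbf y$. Consider a path $v_n\to\cdots\to v_0=Z$ with $n\le D$ and all degrees at most $\Delta$. Suppose the response to $v_n$ is not pinned to $\{v_n,v_{n-1}\}$.

Reassign the responses of $v_1,\dots,v_{n-1}$ to $v_0,\dots,v_{n-2}$. This leaves $\mathbf y$ unchanged and changes the joint density of $(\sigma,\mathbf y)$ by a factor of at most $K^D$. In the new assignment the hole is $v_{n-1}$, and $v_n\to v_{n-1}$ is an exceptional arc into it. By retracing the path, each such outcome has at most $D\Delta^D$ preimages. Thus (6) bounds the probability that such a path exists by $D(K\Delta)^DC_K\sqrt\delta$, which tends to zero.

By Lemmas 3.7 and 3.9, the neighborhood is a tree with probability tending to one, and its maximum degree is tight. Letting $\Delta\to\infty$ after $k\to\infty$ completes the proof. □

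**Proof of Lemma 3.12.** Suppose there are $t\ge1$ branch points. Repeatedly delete vertices of degree one that are not branch points. What remains has no more edges than vertices, and every remaining vertex other than a branch point has degree at least two. So the remaining degrees of the branch points sum to at most $2t$.

At least $t$ of the $3t$ paths must then begin with a deleted edge. Each such path stays in the deleted tree hanging from that edge, and these trees are disjoint. Hence $n\ge tD$. □

**Proof of Lemma 3.13.** Restrict $\mathcal M$ and $\mu$ to heights in $[0,H)$. Set $\rho_0=1$ and $\rho_{n+1}=1-\exp(-\mathcal M\rho_n)$, so that $\rho_n$ decreases to $\rho$. For $0\le\phi\le1/2$, define

$$F(\phi)=\tfrac12\langle\phi,\mathcal M\phi\rangle-\int\Phi(\phi)\,d\mu,\qquad\Phi(s)=-\int_0^s\log(1-u)\,du.$$

Let $\phi_n=\min(\phi,\rho_n)$, and let $\psi$ lie on the segment between $\phi_{n+1}$ and $\phi_n$. At points where these two functions differ, $\psi\ge\rho_{n+1}$. At those points,

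$$\Phi'(\psi)\ge\mathcal M\rho_n\ge\mathcal M\psi.$$

The gradient of $F$ is $\mathcal M\psi-\Phi'(\psi)$, so $F(\phi_n)\le F(\phi_{n+1})$. Letting $n\to\infty$ gives

$$F(\phi)\le\tfrac12\langle\rho,\mathcal M\rho\rangle\le C_K\int\rho\,d\mu=o(1),$$

uniformly in $\phi$.

Take $\phi(l,h)=tf_le^{h/2}$, with $f\in[0,1]^k$ and $t>0$ small. Since $|w|\le\log K$ and $\Phi(s)=s^2/2+O(s^3)$, we obtain

$$\frac{t^2}{2k}\Big((H-\log K)f^TBf-H|f|^2\Big)\le O_H(t^3)+o(1).$$

Divide by $t^2H$. Let $k\to\infty$, then $t\to0$, then $H\to\infty$. Since $f^TBf\le C_Kk$, this gives (4). □

**Proof of Proposition 3.8.** The Frobenius bound is Lemma 3.9. For (4), we verify the hypothesis of Lemma 3.13. Fix $H$ and $D$.

In the hole experiment, let $\sigma'$ be a second assignment drawn from the posterior, independent of $\sigma$ given $\mathbf y$. Suppose response $j$ is pinned to $\{u,v\}$. This has two consequences. First, by (5),

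$$\Big|\log\frac{Q_v(\mathbf y)}{Q_u(\mathbf y)}-\log\frac{g_u(y_j)}{g_v(y_j)}\Big|\le K\epsilon.\tag{7}$$

Second, $\gamma_i=\Pr[\sigma'(j)=i\mid\mathbf y]$ is proportional to $g_i(y_j)\sum_lQ_{il}(\mathbf y^{-j})$. Multiply Lemma 3.10 by $g_ug_vg_i$ and sum over $l$, to get

$$N_{uv}\gamma_i\le N_{ui}\gamma_v+N_{vi}\gamma_u.$$

Thus $\gamma_i\le\epsilon$ for $i\notin\{u,v\}$, and

$$\Pr[\sigma'(j)\notin\{u,v\}\mid\mathbf y]\le K\epsilon.\tag{8}$$

Let $\tau$ be uniform on $[0,H)$ and independent of everything else. Cut the line into the bands $[\tau+mH,\tau+(m+1)H)$, $m\in\mathbb Z$. Form a multigraph $\mathcal G$ on $[k]$, with one edge $\{u,v\}$ for each response $j$ such that

* $j$ is pinned to $\{u,v\}$,
* $\sigma'(j)\in\{u,v\}$, and
* $\log Q_u(\mathbf y)$ and $\log Q_v(\mathbf y)$ lie in the same band.

Since $\sigma'$ is injective, each component of $\mathcal G$ has no more edges than vertices. Within a component, $Q_i(\mathbf y)$ varies by a factor of at most $e^H$. The graph is determined by $(\mathbf y,\sigma',\tau)$, and given these, $Z$ has law proportional to $Q_i(\mathbf y)$. Lemma 3.12 therefore gives

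$$\Pr[Z\text{ is a }D\text{-branch point of }\mathcal G]\le e^H/D.\tag{9}$$

Now let $h\in[0,H)$ be the position of $\log Q_Z(\mathbf y)$ in its band. It is uniform and independent of $(\sigma,\mathbf y)$. By Lemma 3.7, couple the depth-$D$ neighborhood of $Z$ to the Poisson tree with root $(Z,h)$.

By Lemma 3.11 and (8), with probability tending to one every arc of this neighborhood satisfies the first two requirements for an edge of $\mathcal G$. By (7), the height of each vertex $v$ in it then differs from $h+\log(Q_v/Q_Z)$ by at most $DK\epsilon$. Since $h$ is uniform and the neighborhood has tight size, with probability tending to one no height lies that close to $0$ or $H$.

Consequently, up to an event of probability $o(1)$, $Z$ is a $D$-branch point whenever three children of the root have infinite lines of descent within $[0,H)$. The number of such children is Poisson with mean $-\log(1-\rho)\ge\rho$. It is at least three with probability at least $\rho^3/(6e)$. So (9) gives

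$$\limsup\mathbf E\,\rho(Z,h)^3\le6e^{H+1}/D.$$

Since $D$ is arbitrary, $\int\rho\,d\mu\to0$. □

### 3.3 Sufficiency

**Proposition 3.14** *If there are truncations with loss tending to zero, $\|B\|\le1$ and $\|B\|_F^2=o(k)$, then $\mathrm{MA}\to1$.*

**Proof.** Fix an integer $D_0$, a number $x>0$ and a bound $K$. By Lemma 3.5(b), we may assume that $g$ is $K$-bounded with loss at most $2/\sqrt K+o(1)$. This reduces $B$ entrywise, so both norm bounds persist.

*Step 1: long walks have negative weight.* Let $W_n(v)$ be the largest weight of a walk of $n$ arcs ending at $v$, or $-\infty$ if there is none. We first study this quantity in the Poisson tree. There the expected sum of $e^{\text{weight}/2}$ over generation $n$ is $(B^n\mathbf 1)_v$. Hence

$$\frac1k\sum_v\Pr[W_n(v)\ge t]\le e^{-t/2}.\tag{10}$$

Put $a_n(v,h)=\Pr[h+W_n(v)\ge0]$. Then $a_0=1\{h\ge0\}$ has norm one in $L^2(\mu)$, and $a_{n+1}=1-\exp(-\mathcal Ma_n)$. Using $\log^2(1-a)\ge a^2+a^3$ and (3),

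$$\|a_{n+1}\|^2+\int a_{n+1}^3\,d\mu\le\|\mathcal Ma_n\|^2\le\|a_n\|^2.$$

Summing over $n$, we find $1\le D\le D_0$ with $\int a_D^3\,d\mu\le1/D_0$. By Hölder's inequality,

$$\frac1k\sum_v\mathbf E(W_D(v)+1)_+=\frac1k\sum_v\int_{-\infty}^1a_D(v,h)\,dh\le D_0^{-1/3}\Big(\int_{-\infty}^1e^{h/2}dh\Big)^{2/3}\le3D_0^{-1/3}.$$

Now return to the graph. For $j$ not lost, put $d_j=\log(\max_lg_l(Y_j)/g_j(Y_j))$. Define

$$A_1=\sum_v(W_D(v)+1)_+,\qquad A_2=\sum_v\sum_{n=1}^{D-1}(W_n(v)-x)_+,\qquad A_3=\sum_{j\text{ not lost}}(d_j-x)_+.$$

Since $W_n\le n\log K$, Lemma 3.7 transfers the tree estimates to $A_1$ and $A_2$. For $A_3$ and $t>0$, the expected number of arcs of weight at least $t$ is at most $e^{-t/2}\mathbf 1^TB\mathbf 1\le ke^{-t/2}$. Therefore

$$\mathbf EA_1\le3kD_0^{-1/3}+o(k),\qquad\mathbf E(A_2+A_3)\le2kDe^{-x/2}+o(k).\tag{11}$$

*Step 2: the decoder.* Put $\Gamma=3x+1$. Allow response $j$ to be matched to stimulus $i$ when $g_i(Y_j)>0$, with score

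$$\Gamma+\log\frac{g_i(Y_j)}{\max_lg_l(Y_j)}.$$

Choose a partial matching of largest total score, breaking ties uniformly. This rule treats the responses symmetrically, so we may take $\pi$ to be the identity.

Let $\Lambda$ be the number of lost responses. Among the others, let $\mathcal E$ be the set of those not correctly matched, and let $\mathcal U\subset\mathcal E$ be the set of those left unmatched. Each $j\in\mathcal E\setminus\mathcal U$ selects an arc $j\to l$. Let $\Sigma$ be the total weight of the selected arcs.

The selected arcs form disjoint paths and cycles covering $\mathcal E$, if we allow paths with no arcs. Each path ends in $\mathcal U$ or at a lost vertex. So the number $P$ of paths is at most $|\mathcal U|+\Lambda$.

Compare the chosen matching with the true matching of the responses that are not lost. A lost response scores at most $\Gamma$, so optimality gives

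$$\Sigma\ge\sum_{j\in\mathcal U}(\Gamma-d_j)-\Gamma\Lambda\ge(2x+1)P-A_3-2\Gamma\Lambda.\tag{12}$$

*Step 3: counting errors.* Slide a window of $D$ consecutive arcs along each component. The window wraps around cycles, and is cut off at the ends of paths. Counted with multiplicity, each arc is covered $D$ times.

There are at least $|\mathcal E|-DP$ complete windows, and they have distinct endpoints. There are at most $2DP$ incomplete windows, and each vertex is the endpoint of at most $D$ of them. Hence

$$D\Sigma\le\big(A_1-|\mathcal E|+DP\big)+\big(2DPx+DA_2\big).$$

When we combine this with (12), the terms in $P$ cancel:

$$|\mathcal E|\le A_1+D(A_2+A_3)+2D\Gamma\Lambda.$$

The decoder makes at most $|\mathcal E|+\Lambda$ errors. By (11),

$$\limsup(1-\mathrm{MA})\le3D_0^{-1/3}+2D_0^2e^{-x/2}+\frac{2(2D_0\Gamma+1)}{\sqrt K}.$$

Let $K\to\infty$, then $x\to\infty$, then $D_0\to\infty$. □

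### 3.4 Proofs of the main results

It remains to show that a matchable family loses little under a bounded truncation. We attach an auxiliary uniform variable to the response, much as in the reduction of [Zheng and Benjamini 2016].

Draw $J$ uniformly from $[k]$, then $Y\sim p_J$, then $U$ uniformly from $[0,p_J(Y)]$. Let $L=|\{i:p_i(Y)\ge U\}|$. Given $J=i$, the pair $(Y,U)$ has density $1\{0<u\le p_i(y)\}$. It follows that

$$\mathbf E[1/L]=\frac1k\iint1\{0<u\le\max_ip_i(y)\}\,du\,dy=\mathrm{BA}.\tag{13}$$

**Lemma 3.15** *Suppose $\mathrm{MA}\to1$. Then for every integer $K\ge1$,*

$$\limsup\mathbf E\min(L-1,K)\le1.$$

*Moreover, for any sequence of probability densities $q$ and any fixed $0<\eta<1$,*

$$\limsup\Pr[p_J(Y)<\eta k\,q(Y)]\le3\sqrt\eta.$$

**Proof.** Whenever the set $\{i:p_i(y)\ge u\}$ has more than $K$ members, split it by a fixed rule into parts with sizes between $K+1$ and $2K+1$. Otherwise leave it as one part. With each response, give the decoder $U$ and the part containing the true stimulus.

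The new family is matchable and $(2K+1)$-bounded. If $L'$ is the size of the revealed part, the new affinity matrix satisfies

$$\mathbf 1^TB\mathbf 1/k=\mathbf E(L'-1)\ge\mathbf E\min(L-1,K).$$

Applying (4) with $f=\mathbf 1$ proves the first claim. In particular, $\Pr[L>K]\le1/K+o(1)$. Also,

$$\Pr[L\le K,\ p_J(Y)<\eta k\,q(Y)]\le\frac Kk\iint1\{0<u<\eta k\,q(y)\}\,du\,dy=K\eta.$$

Taking $K=\lceil\eta^{-1/2}\rceil$ proves the second claim. □

**Proof of Theorem 3.2.** Sufficiency is Proposition 3.14.

For necessity, fix $\eta$ and put $g_i=p_i1\{p_i\ge\eta\sum_lp_l\}$. This truncation is $1/\eta$-bounded. By Lemma 3.15 with $q=\frac1k\sum_lp_l$, its loss is at most $3\sqrt\eta+o(1)$. Proposition 3.8 gives $\|B\|_F^2=o(k)$. Together with Lemma 3.6, it also shows that setting $o(k)$ of the $g_i$ to zero makes $\|B\|\le1+o(1)$. Now let $\eta\to0$ sufficiently slowly, and multiply $g$ by a factor $1-o(1)$. □

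The preceding results hold for every sequence of families. They are therefore uniform over all families that satisfy their hypotheses at a given rate. This lets us apply them conditionally on $X_1,\dots,X_k$ when the hypotheses hold in probability. Conclusions about bounded quantities then also hold in expectation.

We need one more estimate. The kernel $p(x,y)/\sqrt{p(x)p(y)}$ represents a conditional expectation, so it has norm at most one. On $\{r\ge t\}$ it dominates $\sqrt{t\,p(x,y)}$. Since $\sum_m\lambda_m\le1$, any truncation supported on $\{r\ge t\}$ satisfies

$$\lambda_1\le1/t,\qquad\sum_m\lambda_m^2\le1/t.\tag{14}$$

**Proof of Theorem 3.1.**

*Sufficiency.* Let $R$ be the operator with kernel $kb$ on $L^2(p(x)dx)$, so that $\|R\|\le1$. For $0<\delta<1$, put

$$\psi=\sum_{n\ge0}(1+\delta)^{-n}R^n1.$$

Then $\psi\ge1$, $\|\psi\|\le2/\delta$, and $R\psi\le(1+\delta)\psi$. Discard stimulus $i$ if $\psi(X_i)>\delta^{-2}$, or if

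$$\sum_{l\ne i}b(X_i,X_l)\,\psi(X_l)\,1\{\psi(X_l)\le\delta^{-2}\}>(1+2\delta)\psi(X_i).$$

Given $X_i$, this sum has independent terms and mean at most $(1+\delta)\psi(X_i)$. By the inequalities of Markov and Chebyshev, stimulus $i$ is discarded with probability at most

$$4\delta^2+\delta^{-6}k\,\mathbf E\,b(X_1,X_2)^2.$$

This tends to zero if $\delta\to0$ slowly enough.

Set $g_i=0$ for discarded stimuli, and $g_i=\tilde p(\cdot|X_i)/(1+2\delta)$ for the rest. Schur's test gives $\|B\|\le1$. The loss and $\|B\|_F^2/k$ tend to zero in expectation. Proposition 3.14 then gives $\mathrm{AMA}_k\to1$.

*Necessity.* Fix $0<\eta<1$, and split $p$ according to the size of $r$.

The low part, $r<\eta k$, has mass at most $3\sqrt\eta+o(1)$. This is Lemma 3.15 with $q(y)=p(y)$.

For the middle part, take $\tilde p=p\,1\{\eta k\le r\le k/\eta\}$, with kernel $b$. Put $g_i=\tilde p(\cdot|X_i)$. Ratios within a list are at most $\eta^{-2}$. For $K>\eta^{-2}+1$, delete the responses whose lists have more than $K$ members. This gives a $K$-bounded truncation, with affinity matrix $B'$.

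A fresh stimulus belongs to the list of a given $y$ with probability at most $1/(\eta k)$. Also $k\,\mathbf EB_{12}\le1/\eta$, by (14). Markov's inequality, applied to the number of further members of a list containing $1$ and $2$, gives

$$k\,\mathbf E(B_{12}-B'_{12})\le\frac1{\eta^2(K-2)}.$$

Since $0\le B'_{12}\le B_{12}\le1$, twice this bound holds for $k\,\mathbf E(B_{12}^2-B_{12}'^2)$.

Apply Proposition 3.8 to $B'$, with test vectors $(f(X_i))_i$. Take expectations and let $K\to\infty$. We obtain

$$k\,\mathbf E\,b(X_1,X_2)^2\to0,\qquad\sup_{0\le f\le1}\big(k\langle f,bf\rangle-\|f\|^2\big)\to0.$$

By Lemma 3.6, there is a set $A$ of stimuli, with probability tending to one, on which the middle part has $k\lambda_1\le1+o(1)$.

By (14), the high part, $r>k/\eta$, has $k\lambda_1\le\eta$ and $k\sum\lambda_m^2\le\eta$. The middle and high parts have disjoint supports, so their operators $S$ add. By the triangle inequality, the truncation $p\,1\{x\in A,\ r\ge\eta k\}$ satisfies

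$$\limsup k\lambda_1\le(1+\sqrt\eta)^2,\qquad\limsup k\sum_m\lambda_m^2\le\eta.$$

Let $\eta\to0$ sufficiently slowly, and multiply by a constant $c=1-o(1)$. □

**Proof of Corollary 3.3.**

(a) Let $\Theta=\Pr[p(Y|X')\ge U\mid Y,U]$, where $X'$ is a fresh stimulus. Given $\Theta$, the variable $L-1$ is binomial with parameters $k-1$ and $\Theta$.

Pass to a subsequence on which $k\Theta$ converges in law to some $\xi\in[0,\infty]$. Then $L-1$ converges in law to a Poisson variable with random mean $\xi$. Lemma 3.15, with $K\to\infty$, gives $\mathbf E\xi\le1$. Applying (13) with $m$ classes,

$$\mathrm{ABA}_m=\mathbf E\,\frac{1-(1-\Theta)^m}{m\Theta}\ \to\ \mathbf E\int_0^1e^{-st\xi}\,ds\ \ge\ \frac{1-e^{-t}}t.$$

The last step is Jensen's inequality.

(b) Test $S$ against the unit vectors $\sqrt{p(x)}$ and $\sqrt{p(y)}$. This gives

$$\iint\tilde p\,\sqrt{k/r}\le\sqrt k\iint\sqrt{\tilde p(x,y)\,p(x)p(y)}\le1.$$

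Hence $\mathbf E\min\{e^{t/2},\sqrt{k/r}\}\le1+o(1)$. Apply Jensen's inequality to the function $-2\log$.

(c) For integers $L\ge1$ we have $1/L\ge\frac34-\frac14\min(L-1,3)$. Now use (13) and Lemma 3.15.

It remains to show that the bounds are attained. In the list channel, $b(x,x)=1$ and $b(x,x')=1/k$ for $x\ne x'$. One eigenvalue is $1/k+(1-1/k)/N$, and the other $N-1$ equal $(1-1/k)/N$. After multiplication by $1-o(1)$, the density satisfies Theorem 3.1. Here $\Theta=1/r=|Y|/N$, and $k\Theta\to1$ in probability. Together with $\mathbf Er\le k$ and $k\,\mathbf E\Theta\to1$, this gives equality in (a) and (b), and $\mathrm I=\log k+o(1)$.

For (c), let the response to $i$ be the unordered pair $\{i,l\}$, with $l\ne i$ uniform. Then $\mathrm{BA}=1/2$ and $B_{il}=1/(k-1)$ for $i\ne l$. The family is matchable by Theorem 3.2. □

**Proof of Corollary 3.4.**

(a) Replacing $f_1$ by $\tilde f$ in (1) gives $B_{il}=(\int\sqrt{\tilde ff_0})^2$ for all $i\ne l$. Sufficiency follows from Theorem 3.2.

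For necessity, put $r=f_1/f_0$ and split $f_1$ into three parts as in the proof of Theorem 3.1. Lemma 3.15, with $q=f_0^{\otimes k}$, bounds the mass of the low part by $3\sqrt\eta+o(1)$. The high part contributes at most $\sqrt{\eta/k}$ to $\int\sqrt{f_0f_1}$.

For the middle part, $kB_{12}\le1/\eta$, and each further coordinate joins a list with probability at most $1/(\eta k)$. Long lists can therefore be deleted as before. Then (4), with $f=\mathbf 1$, shows that the middle part contributes at most $(1+o(1))/\sqrt k$. Let $\eta\to0$ slowly, and rescale.

(b) In canonical coordinates,

$$\log r-\mathrm I=\sum_m\frac{c_m}2(\zeta_m^2-\zeta_m'^2),$$

where the $\zeta_m,\zeta_m'$ are independent standard normal variables. This sum has variance $V$. If the stated ratio tends to infinity, Chebyshev's inequality gives $r/k\to\infty$ in probability. Matchability then follows from (14) and Theorem 3.1. This direction is essentially the thresholding argument of [Dai, Cullina and Kiyavash 2019].

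Conversely, suppose the sequence is matchable but the ratio is bounded above along a subsequence. Passing to a further subsequence, either $V\to\infty$ or $V$ is bounded.

If $V\to\infty$, the central limit theorem shows that $\Pr[\log(r/k)<-\sqrt V]$ stays bounded away from zero. This contradicts Lemma 3.15.

If $V$ is bounded, then $ke^{-\mathrm I}$ is bounded away from zero. Let $S_0$ have the untruncated kernel $\sqrt p$. For a single coordinate with correlation $c$, put $s=\sqrt{1-c^2}$. Gaussian integration gives $\|S_0\|_4^4=s$. It also shows that $e^{-y^2/(4s)}$ is a positive eigenfunction, with eigenvalue $\sqrt{2s/(1+s)}$. Hence $\|S_0\|^2\le s(1+c^2)$. Taking tensor products,

$$\|S_0\|_4^4=e^{-\mathrm I},\qquad\|S_0\|^2\le e^{V-\mathrm I}.$$

For any truncation with vanishing loss, $\|S_0-S\|_F\to0$. Also $\|S_0-S\|\le\|S_0\|$, because the kernel of $S_0-S$ lies between $0$ and $\sqrt p$. Thus $\|S_0-S\|_4^4=o(e^{-\mathrm I})$, and

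$$k\sum_m\lambda_m^2=(1+o(1))\,ke^{-\mathrm I}.$$

This does not tend to zero, which contradicts Theorem 3.1. □

## References

B. Bollobás, S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.

R. Burton and M. Keane (1989). Density and uniqueness in percolation. *Communications in Mathematical Physics* 121.

CJ Carey et al. (2023). Measuring re-identification risk. arXiv:2304.07210.

D. Cullina, P. Mittal and N. Kiyavash (2018). Fundamental limits of database alignment. arXiv:1805.03829.

O. Dai, D. Cullina and N. Kiyavash (2019). Database alignment with Gaussian features. *AISTATS*.

J. Ding, Y. Wu, J. Xu and D. Yang (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields* 187.

Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

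J. Hannan and H. Robbins (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics* 26.

M. Jerrum, A. Sinclair and E. Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* 51.

D. Kunisky and J. Niles-Weed (2022). Strong recovery of geometric planted matchings. *SODA*.

M. Moharrami, C. Moore and J. Xu (2021). The planted matching problem: phase transitions and exact results. *Annals of Applied Probability* 31.

G. Semerjian, G. Sicuro and L. Zdeborová (2020). Recovery thresholds in the sparse planted matching problem. *Physical Review E* 102.

F. Shirani, S. Garg and E. Erkip (2019). A concentration of measure approach to database de-anonymization. arXiv:1901.07655.

Á. Timár (2006). Percolation on nonunimodular transitive graphs. *Annals of Probability* 34.

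H. Wang, Y. Wu, J. Xu and I. Yolou (2022). Random graph matching in geometric models: the case of complete graphs. *COLT*.

C. Zheng and Y. Benjamini (2016). Upper bounds for average Bayes accuracy in terms of mutual information. Notes dated September 25.
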